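# From a white solution of a random $K$-satisfiability formula to its cluster: Long-range frustration, universality and hardness at large $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The whitening algorithm finds the variables of a solution that are frozen by a core. It misses those frozen by long-range frustration. We prove that this second mechanism can freeze almost all variables of a random $K$-SAT formula. Fix a small $\varepsilon>0$, a sufficiently large $K$, and a constraint density between an explicit value $\sim 2^K\ln K/K$ and $(1-\varepsilon)2^{K-1}\ln 2$. With high probability the formula has a completely white solution in which at least a fraction $1-2\ln K/K$ of the $N$ variables is frozen. It also has a completely white solution with only $o(N)$ frozen variables, in which the same fraction cannot be changed in fewer than $2^{N^{1-\varepsilon}}$ flips. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no polynomial algorithm can tell nearly frozen from nearly unfrozen white solutions, even if it need only be correct on all such solutions of a positive fraction of the formulas. These results follow from a universality theorem: the clusters of a random formula simulate those of any prescribed formula of length $N^{1-\varepsilon}$ without unit clauses.

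## I. INTRODUCTION

The cluster of a solution of a $K$-satisfiability ($K$-SAT) formula consists of the solutions reachable from it by single-variable flips. A variable is frozen if it has the same value throughout the cluster. Frozen variables are central to the statistical-physics account of why random formulas are hard to solve. In practice they are identified by the whitening algorithm [1], and "white" is often used as a synonym of "unfrozen" [2].

Li, Ma and Zhou [3] questioned this identification. Whitening treats the variables it has marked as independently adjustable, although long loops may prevent them from changing together. Building on Ref. [4], they proposed that such *long-range frustration* can freeze variables in a completely white solution. In one white solution of a random 3-SAT formula, weeks of search moved fewer than 30% of the variables. They left open the problem of finding a polynomial algorithm that identifies all frozen variables of a given solution.

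The rigorous results on random formulas support the use of whitening. Achlioptas and Ricci-Tersenghi [5] established freezing by exhibiting cores. Molloy and Restrepo [6] showed, for typical solutions of a class of symmetric models, that the core and the frozen set differ in $o(N)$ variables. For $K$-SAT at large $K$, Wang, Yin, Yu and Zhang [7] proved that below the rigidity transition any variable of a typical solution can be reversed in $O(\log N)$ flips, while above it most variables are rigid.

For worst-case formulas, Gopalan, Kolaitis, Maneva and Papadimitriou [8] proved that clusters can have exponential diameter and that connectivity is PSPACE-complete. Their formulas contain many overlapping short loops, which random formulas lack. To our knowledge, neither phenomenon was known for random formulas, nor was extensive freezing in a white solution.

In this work we prove that all three occur in almost every formula, for large $K$ and a wide range of densities. The solutions involved are specially chosen. We make no claim about uniformly sampled solutions or about the outputs of particular solvers.

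The mechanism is as follows. We choose a solution whose core is just below its bootstrap threshold. An additional $N^{1-\varepsilon}$ variables, each held by a frustrated loop, bring it just above the threshold. Whitening ignores the loops and erases the whole core, but the true dynamics cannot move it. The loops can moreover be made to release exactly when an embedded formula reaches a prescribed state.

Section II states the results and introduces a planted ensemble. Section III embeds a given formula in a random one. Section IV studies cores on both sides of the bootstrap transition. The main theorem is proved in Sec. V and its corollaries in Sec. VI. We conclude in Sec. VII.

## II. RANDOM $K$-SAT FORMULAS AND HIDDEN SOLUTIONS

### A. Definitions and results

The random formula $F$ has $N$ variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause has $K$ distinct, uniformly chosen variables with independent uniform signs. "With high probability" (w.h.p.) refers to $N\to\infty$ with $K,\alpha,\varepsilon$ fixed, and implicit constants may depend on these three parameters.

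A *$D$-path* is a sequence of solutions in which consecutive members differ in at most $D$ variables. Clusters are defined by 1-paths. A clause *supports* a variable if that variable supplies its only true literal. Whitening repeatedly marks a variable as white if every clause supporting it contains another variable that is already white. A solution is *completely white* if all variables are eventually marked. The *length* of a formula is its number of literal occurrences.

The bootstrap threshold is

$$z_c=\min_{\lambda>0}\frac{\lambda}{(1-e^{-\lambda})^{K-1}} .$$

For $K=3$ this is the value $2.45541$ of Ref. [3], and $z_c\sim\ln K$ for large $K$. We consider the density ranges

$$2^Kz_c/K<\alpha\le(1-\varepsilon)2^K\ln2,\tag{1}$$

$$2^Kz_c/K<\alpha\le(1-\varepsilon)2^{K-1}\ln2.\tag{2}$$

To leading order in $K$, the lower end is the rigidity transition [7] and $2^K\ln2$ is the satisfiability threshold [9]. White solutions are predicted to disappear at $2^{K-1}\ln 2$ [2].

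**Theorem.** *Let $0<\varepsilon\le10^{-3}$, let $K\ge K_0(\varepsilon)$, let $\alpha$ satisfy (1), and put $D=\lfloor N^{\varepsilon/40}\rfloor$. For each $N$, prescribe a CNF formula $\varphi$ of length at most $N^{1-\varepsilon}$ and a variable $x$ of $\varphi$. Assume that each clause of $\varphi$ has at least two literals, on distinct variables.*

*Then w.h.p. there exist an identification of the variables of $\varphi$ with literals on distinct variables of $F$, a set $\Pi$ of at least $(1-2\ln K/K)N$ variables, and an extension of every solution $s$ of $\varphi$ to a solution $\sigma_s$ of $F$, with the following properties.*

*(a) The map $s\mapsto\sigma_s$ is computed by a circuit of size $O(N)$. If $s,s'$ lie in one cluster of $\varphi$, then $\sigma_s,\sigma_{s'}$ lie in one cluster of $F$.*

*(b) Consider a $D$-path from $\sigma_s$ on which $x$ is true, except possibly at its last member. Every member restricts to a solution in the cluster of $s$. Every member with $x$ true agrees with $\sigma_s$ on $\Pi$.*

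*If $\alpha$ satisfies (2), we can also require the following.*

*(c) Every $\sigma_s$ is completely white.*

*(d) If $x$ is false somewhere in the cluster of $s$, then the cluster of $\sigma_s$ has only $o(N)$ frozen variables.*

Thus in the range (2), the single variable $x$ decides whether the cluster is nearly all frozen or nearly all unfrozen. In the corollaries, $0<\varepsilon\le10^{-3}$ and $K$ is sufficiently large in terms of $\varepsilon$.

**Corollary 1 (freezing without a core).** *In the range (2), w.h.p. $F$ has a completely white solution in which at least $(1-2\ln K/K)N$ variables are frozen. They stay frozen when up to $N^{\varepsilon/40}$ variables may be flipped at once.*

**Corollary 2 (slow thawing).** *In the range (1), w.h.p. $F$ has a cluster whose diameter, counted in flips, is at least $2^{N^{1-\varepsilon}}$. In the range (2), w.h.p. $F$ has a completely white solution with $o(N)$ frozen variables, in which each of at least $(1-2\ln K/K)N$ variables needs at least $2^{N^{1-\varepsilon}}$ flips to change.*

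**Corollary 3 (hardness for almost every formula).** *Assume $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Let $\mathcal F_N$ be any sets of formulas with $\liminf \mathbb P(F\in\mathcal F_N)>0$. In the range (1), no polynomial algorithm finds the frozen variables of every solution of every formula in $\mathcal F_N$. In the range (2), no polynomial algorithm distinguishes, for all these formulas, the completely white solutions with at least $(1-2\ln K/K)N$ frozen variables from those with at most $\varepsilon N$.*

In the proofs, the $K$ slots of a clause hold independent uniform literals. The probability that no clause repeats a variable is then bounded away from zero. It therefore suffices to show that w.h.p. either some clause repeats a variable or the conclusions hold. Probabilities are computed with independent slots, and deterministic deductions assume that there is no repetition.

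### B. A planted ensemble that cannot be detected

Balanced clause weights were used to hide solutions in Ref. [10] and to control a second moment in Ref. [9]. We use weights whose pair correlations also vanish, as in Ref. [11].

Record the truth values of $j$ literals by $y\in\{\pm1\}^j$, with $+1$ for true, and write $y_S=\prod_{i\in S}y_i$. A *weight* is a nonnegative function $f=1+\sum_{|S|\ge3}\hat f(S)y_S$. For $j\in\{K-1,K\}$ put

$$f_j(y)=1-\beta_j\sum_{|S|\ge3}(-1)^{|S|}y_S,\qquad \beta_j^{-1}=2^j-1-j-\binom j2 .$$

This vanishes at the all-false pattern. At every other pattern $\prod_i(1-y_i)=0$, so

$$f_j=1+\beta_j\sum_{|S|\le2}(-1)^{|S|}y_S ,$$

which lies within $2j^22^{-j}$ of 1. On the patterns with exactly one true literal, $f_j$ has a common value $b_j\ge1$. We also use the weight

$$f_*=(1+y_1y_2y_3)(1+y_4y_5y_6),$$

which vanishes unless at least two literals are true.

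Consider at most $\alpha N$ clauses. Clause $a$ has some *free* slots, a weight $f^a$ on them, and a set $V_a$ of at least $(1-\varepsilon/8)N$ variables. In the *uniform law*, its free slots hold independent uniform literals on $V_a$. In the *planted law*, we first draw a uniform assignment $\sigma$. We then draw the clauses independently, each with density $f^a$ evaluated at its truth pattern under $\sigma$.

**Lemma 1.** *Suppose all weights belong to $\{1,f_{K-1},f_K,f_*\}$. Suppose also that all but $o(N)$ clauses have weight 1, or a weight $f_j$ with $\alpha\le(1-\varepsilon)2^j\ln2$. For large $K$, the two laws of the clauses are at total variation distance $o(1)$, uniformly in the sets $V_a$.*

*Proof.* The likelihood ratio is $\mathcal L=\mathbb E_\sigma\prod_af^a$. Let $\varrho_a$ be the overlap on $V_a$ of two independent uniform assignments. Under the uniform law,

$$\mathbb E\mathcal L^2=\mathbb E\prod_a\bigl(1+g_a(\varrho_a)\bigr)\le\mathbb E\exp\sum_ag_a(|\varrho_a|),\qquad g_a(r)=\sum_{|S|\ge3}\hat f^a(S)^2r^{|S|}.$$

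For $0\le r\le1$ define

$$I(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)\ge r^2/2,\qquad \omega(r)=\min\{(1-\varepsilon/4)I(r),\,K^3r^3\}.$$

For a weight $f_j$ with $\alpha\le(1-\varepsilon)2^j\ln 2$ and large $K$,

$$\alpha g_a(r)\le(1-\varepsilon/2)\ln2\,\Bigl(\frac{1+r}2\Bigr)^j\min\{1,K^3r^3\}\le(1-\varepsilon/8)\,\omega(r).$$

To check the comparison with $I$, choose $r_0<1$ with $I(r_0)=(1-\varepsilon/8)\ln2$. For $r\ge r_0$, the middle expression is at most $(1-\varepsilon/2)\ln 2$, which suffices. For $r<r_0$, it is at most $r^2/4$ once $K$ is large. The $o(N)$ exceptional clauses satisfy $g_a=O(r^3)=O(\omega)$.

Hence $g_a\le\pi_aN\omega$, with $\pi_a\ge0$ and $\sum_a\pi_a\le1$. By convexity,

$$\mathbb E\mathcal L^2\le\max_a\mathbb Ee^{N\omega(|\varrho_a|)} .$$

The exponent is at most $NK^3|\varrho_a|^3$, which tends to zero in probability. It is also at most $(1-\varepsilon/8)|V_a|I(|\varrho_a|)$. Chernoff's bound $\mathbb P\bigl(|V_a|I(|\varrho_a|)\ge t\bigr)\le2e^{-t}$ then gives uniform integrability. Thus $\mathbb E\mathcal L^2\to1$, and so $\mathbb E|\mathcal L-1|\to0$. ∎

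## III. EMBEDDING A GIVEN FORMULA IN A RANDOM FORMULA

### A. Splittings and frustrated loops

A *splitting* chooses a disjunction $E$ and some clauses that contain it. It replaces $E$ in those clauses by a new variable $y$ and adds the clause $\neg y\vee E$. A solution of the old formula is *extended* by giving $y$ the truth value of $E$.

**Lemma 2.** *(i) Solutions of the new formula restrict to solutions of the old one. (ii) Solutions in one cluster have extensions in one cluster. (iii) If $E$ is a single literal, every white variable of a solution is white in its extension.*

*Proof.* Part (i) holds because $y$ implies $E$.

For (ii), consider one flip. If it does not change $E$, perform it unchanged. If it makes $E$ true, perform it and then flip $y$. The intermediate assignment is a solution: in a modified clause $y\vee E'$, the part $E'$ was true and does not contain the flipped variable. A flip that makes $E$ false is the reverse of this.

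For (iii), let $v$ be the variable of $E$, and list the white variables in an order in which they can be marked. If $v$ is not listed, the list remains valid. If $v$ is listed and $E$ is true, insert $y$ just before $v$. The supports of $y$ come from supports of $v$, and the new clause supports $v$ and contains $y$. If $v$ is listed and $E$ is false, insert $y$ just after $v$. Its only support is the new clause, and it takes over the role of $v$ in the modified clauses. ∎

We transform $\varphi$ in three steps.

*Step 1.* For each variable $v$, use $D$ splittings to create a chain of implications $v_0\Rightarrow v_1\Rightarrow\dots\Rightarrow v_D=v$. The original positive occurrences move to $v_0$, and the negative ones stay at $v_D$. Call the result $\varphi'$. It has the following property:

$$\text{solutions of }\varphi'\text{ at distance at most }D\text{ restrict to one cluster of }\varphi.\tag{3}$$

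Indeed, associate a subcube with each solution of $\varphi'$. Its coordinate $v$ is true if the whole chain is true, false if the whole chain is false, and free otherwise. This subcube consists of solutions of $\varphi$ and contains the restriction. Two such subcubes can be disjoint only if the solutions differ on an entire chain of $D+1$ variables.

*Step 2.* Put $N_t=\lfloor N^{1-\varepsilon}\rfloor$. For $i\le N_t$, add new variables $t_i,a_i$ and the clauses

$$(t_i\vee a_i\vee\neg x)\wedge(t_i\vee\neg a_i).\tag{4}$$

Extend solutions by making $t_i$ and $a_i$ true. Then $a_i$ has no support, and the only support of $t_i$ contains $a_i$. So $t_i$ is white. Nevertheless, $t_i$ is true in every solution with $x$ true. When $x$ is false, we can flip $a_i$ and then $t_i$. These are the frustrated loops.

*Step 3.* Split off pairs of literals until every clause has two or three literals. This does not affect (4). Next, split off each literal of each 3-clause, so that the 3-clauses have disjoint variables. Finally, whenever a literal occurs at least three times, split off two of its occurrences.

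Call the result $H_1$. Each literal occurs in it at most twice, and its length is $O(DN^{1-\varepsilon})$. By Lemma 2(iii), the $t_i$ are white in every extended solution.

### B. Exploring the random formula

Put $\eta=\varepsilon/4$, so that $D\le N^{\eta/10}$. Until Sec. V E, let the number of clauses be Poisson with mean $\alpha N$. Give each clause an independent uniform colour in $\{1,2,3,4\}$.

A *query* reveals all clauses of one colour with a prescribed first literal, or, for colour 4, with two prescribed first literals. A query of the first kind returns a Poisson number of clauses with mean $\alpha/8$. No query will be repeated.

Let $B$ be the set of variables seen so far. Initially it consists of $N_1=\lceil N^{1-3\eta}\rceil$ *starting variables*. We inspect revealed clauses one at a time. A clause is *clean* if its unprescribed slots hold distinct new variables. While $|B|\le N^{1-\eta/2}$, this has conditional probability greater than $1/2$. With an auxiliary coin, we *accept* clean clauses so that the conditional probability of acceptance is exactly $1/2$. The branching processes below are therefore independent until this bound on $|B|$ fails. We will check that it is very unlikely to fail.

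*Locks.* We test whether a literal $y$ on a new variable can be held false. At height 0 it always passes. At height $j\ge1$, query colour 1 with first literal $\neg y$. In the first $K^2$ accepted clauses, test the other $K-1$ literals at height $j-1$. The literal $y$ passes if all these tests succeed in at least $K$ clauses. By induction, its failure probability is at most

$$\mathbb P\bigl(\mathrm{Poi}(\alpha/16)<K^2\bigr)+\mathbb P\bigl(\mathrm{Bin}(K^2,1-1/K)<K\bigr)\le K^{-2}.$$

Let $h$ be the least integer with $(K/2)^h>D$. A test at height $h$ makes at most $K^{3h}\le(K/2)^{4h}=O(D^4)$ queries.

The *body* of a clause consists of its first three slots for colour 2, and its first two slots for colours 3 and 4. The remaining slots are its *padding*. Such a clause is *usable* if it is accepted and all its padding literals pass at height $h$. This has probability at least $1/4$.

*Junctions.* For each starting variable, query colour 2 with its positive literal first, and select the first usable clause, if there is one. This clause is a *junction*, and its three body variables are *roots*.

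From each of the six root literals, grow a tree of literals as follows. At a node $y$, query colour 3 with first literal $\neg y$. Each usable clause with body $\neg y\vee y'$ gives a child $y'$. Stop at $R=\lceil N^{2\eta}\rceil$ nodes. The offspring distribution is Poisson with mean at least $\alpha/32$. So, for large $K$, each starting variable independently yields a junction with six full trees with probability at least $1/2$. W.h.p. there are at least $N_1/3$ such junctions, and we keep only these.

*Connectors.* Take each pair $r,r'$ of root literals on distinct variables, in a fixed order. Query colour 4 with first literals $\neg y,\neg y'$, for all $y$ in the tree of $r$ and $y'$ in the tree of $r'$. The total number of clauses returned for this pair is Poisson with mean $\alpha R^2/(16N)$. If one of them is usable, call the 2-clause $\neg r\vee\neg r'$ *available*. Different 2-clauses are available independently, each with probability at least $N^{4\eta-1}$.

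This completes the exploration. Outside an event of probability $O(N^{-2})$, every query returns at most $\ln^2N$ clauses, and the colour-4 queries return $O(N_1^2R^2/N)$ clauses in total. Then

$$|B|=O(N_1RD^4\ln^4N)=o(N^{1-\eta/2}),$$

as required. Moreover, with probability $1-O(N^{-2})$, every revealed clause has a variable that is first seen in one of its slots $4,\dots,K$. The failure probability for one clause is $O(N^{-\eta(K-3)/2})$, and $K$ is large.

### C. Choosing the embedded formula

We use a theorem of Frankston, Kahn, Narayanan and Park [12, Theorem 1.6 and Remark 2.2]. Let $A$ be a random $n_*$-element subset of a finite set $X$, with $\mathbb P(S\subseteq A)\le q^{|S|}$ for all $S\subseteq X$. Retain each element of $X$ independently with probability at least $C_0q\ln n_*$, where $C_0$ is an absolute constant. Then the retained set contains a possible value of $A$ with probability tending to one as $n_*\to\infty$.

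Identify the 3-clauses of $H_1$ with the bodies of distinct junctions, and its other variables with further roots. This uses $o(N_1)$ roots and leaves a set $Z$ of at least $N_1/2$ roots. Put $L=\lceil2/\eta\rceil$. Replace each 2-clause $r\vee r'$ of $H_1$ by a chain

$$(r\vee y_1),\ (\neg y_1\vee y_2),\ \dots,\ (\neg y_{L-1}\vee r').$$

Choose all the intermediate variables by one uniform injection into $Z$. Let $A$ be the resulting set of $n_*=o(|Z|)$ clauses.

A set $S$ contained in a possible value of $A$ decomposes into maximal chain segments. There are three kinds.

- An interior segment of $e$ clauses prescribes $e+1$ variables of $Z$ and has at most $n_*$ possible positions.
- A segment of $e$ clauses containing exactly one end prescribes $e$ variables and has at most two positions.
- A whole chain prescribes $L-1$ variables and has at most two positions.

Once the positions are chosen, each prescribed variable costs a factor at most $2/|Z|$ in probability. We may therefore take $q=4|Z|^{-1+1/L}$. Since $q\ln n_*=o(N^{4\eta-1})$ and $n_*\to\infty$, w.h.p. some choice of chains consists of available clauses. Fix one.

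*Activate* the junction clauses representing the 3-clauses, and one usable connector for each chain clause. Also activate the tree clauses on the paths from the roots to these connectors. The bodies of the activated clauses form a formula $H$ on a set $U\subseteq B$.

This formula arises from $H_1$ by single-literal splittings. Subdividing a 2-clause is such a splitting. So is moving some occurrences of $\neg y$ to $\neg y'$, where $y'$ is a child of $y$, since this adds exactly the body $\neg y\vee y'$.

For each padding literal of an activated clause, also activate $K$ colour-1 clauses that made it pass. Continue recursively with their other literals, down to height 0. The literals whose tests are used in this way are *lock literals*. Make them all false. Set every other variable of $B\setminus U$ so that its first appearance is true; starting variables outside $U$ may be set arbitrarily.

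An activated colour-1 clause now has a true first literal. An unactivated revealed clause has a variable first seen in a slot numbered at least 4. That variable is neither in $U$ nor in a lock, so its literal is true. We have proved the following.

**Lemma 3.** *W.h.p. the construction succeeds with $|B|\le N^{1-\eta/2}$. Each clause of $H$ is the body of a clause of $F$ whose padding consists of false lock literals of height $h$. Every other revealed clause has a true literal on $B\setminus U$.*

## IV. FROZEN CORES NEAR THE BOOTSTRAP TRANSITION

Let $\Gamma(n,z)$ have $n$ vertices, each with an independent $\mathrm{Poi}(z)$ number of supports. Each support has $K-1$ independent uniform vertices as its *tails*. *Peeling* repeatedly removes a vertex all of whose supports have a removed tail. The vertices that remain form the core $Q$. In this section $n=\Theta(N)$, $z$ is bounded, and $c,c',\dots$ denote positive constants.

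The minimizer $\lambda_c$ in the definition of $z_c$ is the unique positive root of $e^\lambda-1=(K-1)\lambda$. It lies between $\ln K$ and $K$. With $\xi_c=e^{-\lambda_c}$ and $\rho_c=1-\xi_c$, we have

$$\lambda_c=z_c\rho_c^{K-1},\qquad (K-1)\lambda_c\xi_c=\rho_c,\qquad \xi_c\le\frac1{(K-1)\ln K}.\tag{5}$$

By the definition of $z_c$, the function $G(\xi)=\exp[-z_c(1-\xi)^{K-1}]-\xi$ is nonnegative on $[0,1)$ and vanishes there only at $\xi_c$.

We generate the peeling one vertex at a time, in the manner of Ref. [13]. Give each tail an independent uniform label in $\{1,\dots,n\}$. The *time* of a support is its smallest label. The *ready time* $\kappa(v)$ is the largest time of a support of $v$, or 0 if $v$ has none. List the vertices as $v_1,v_2,\dots$ by ready time, breaking ties by index. Put

$$A(j)=\#\{v:\kappa(v)\le j\},\qquad j_*=\min\{j:A(j)=j\}.$$

For $j\le j_*$, attach the tails with label $j$ to $v_j$. Match the other labels to the other vertices in order of index.

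For $j<j_*$, the vertex $v_{j+1}$ is determined by which tails carry the labels $1,\dots,j$. The other labels remain independent and uniform. So this procedure generates $\Gamma(n,z)$ together with a peeling order, and $|Q|=n-j_*$. Given the peeling history, the *surviving* supports, those of time greater than $j_*$, have independent uniform tails in $Q$.

Let $A_1(j)$ count the vertices with exactly one support of time greater than $j$. Both $A(j)$ and $A_1(j)$ are binomial. Hence w.h.p., for all $j$,

$$|A(j)-ne^{-\lambda}|,\ \ |A_1(j)-n\lambda e^{-\lambda}|\ \le\ \sqrt n\ln n,\qquad \lambda=z(1-j/n)^{K-1}.\tag{6}$$

### A. Just above the transition

Following Ref. [6], call $S\subseteq Q$ *flippable* if every surviving support of every vertex of $S$ has a tail in $S$. The next lemma is a near-critical version of the estimate on such sets given there.

**Lemma 4.** *Let $z\ge z_c+cN^{-\varepsilon}$. W.h.p. $|Q|\ge\rho_cn-1$, and the union $Y$ of all flippable sets of size at most $N^{1-3\varepsilon}$ has $|Y|\le N^{4\varepsilon}$.*

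*Proof.* By (6), $A(j)<j$ at $j=\lceil\xi_cn\rceil$. So the peeling has stopped by then, which bounds $|Q|$.

It follows that $z(|Q|/n)^{K-1}\ge\lambda_c+c'N^{-\varepsilon}$. The function $\lambda e^{-\lambda}$ has negative derivative for $\lambda>1$. With $n_1=A_1(j_*)$, Eqs. (5) and (6) therefore give

$$(K-1)n_1/|Q|\le\theta:=1-c''N^{-\varepsilon}.$$

Keep only the first two surviving supports of each vertex. Suppose $v$ lies in a flippable set. For each kept support of a member of that set, choose one tail within the set. Let $S$ consist of the vertices reachable from $v$ along the chosen tails. Then the chosen tails of $S$ lie in $S$ and cover $S\setminus\{v\}$.

Suppose $|S|=m$, and $r$ of its vertices have two kept supports. We choose $S$, the vertex $v$, and one tail slot in each of the $m+r$ supports. We then choose which slots cover $S\setminus\{v\}$ and where all the chosen slots point. The expected number of such structures is at most

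$$\frac{n_1^{m-r}|Q|^r}{(m-r)!\,r!}\;m\,(K-1)^{m+r}\binom{m+r}{r+1}(m-1)!\;\frac{m^{r+1}}{|Q|^{m+r}}\ \le\ 2m^2\theta^m\frac{(4K^2m^3/|Q|)^r}{(r!)^2}.$$

Summing over $r$ gives at most $2m^2\theta^m\exp\bigl(4Km\sqrt{m/|Q|}\bigr)$. For $m\le N^{1-3\varepsilon}$, this is at most $2m^2\exp(-c''N^{-\varepsilon}m/2)$. Summing over $m$ shows that the conditional mean of $|Y|$ is $O(N^{3\varepsilon})$. Markov's inequality finishes the proof. ∎

### B. Just below the transition

For each support of a peeled vertex, choose its earliest peeled tail. Let $C(v)$ be the set reachable from $v$ along these tails, including $v$. Semerjian [14] analysed the growth of such rearrangements on trees. We need only a polynomial upper bound in the finite system.

**Lemma 5.** *Let $0<z\le z_c-cN^{-\varepsilon}$ and fix a small $\delta>0$. W.h.p. all but $2\delta n$ vertices are peeled and satisfy $|C(v)|\le N^{1/5}$.*

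*Proof.* By (6), w.h.p.

$$A(\lfloor\xi n\rfloor)\ge n\bigl[\xi+G(\xi)+c'N^{-\varepsilon}\bigr]\qquad(0\le\xi\le1-\delta).\tag{7}$$

Thus the peeling removes at least $(1-\delta)n$ vertices. Condition on ready times for which (7) holds.

Define $m_j=1+\sum m_{j'}$, where the sum runs over the times $j'$ of the supports of $v_j$, with multiplicity. Then $|C(v_j)|\le m_j$. Let $\mu_j$ be the conditional mean of $m_j$, with $\mu_0=0$.

Before conditioning, the number of supports of a vertex with time $j$ is Poisson, with mean

$$\pi_j\le\int_{(j-1)/n}^{j/n}\nu(\xi)\,d\xi,\qquad \nu(\xi)=z_c(K-1)(1-\xi)^{K-2}.$$

After conditioning, different vertices remain independent. The counts below the ready time are unchanged. The count at a positive ready time $j$ is conditioned to be positive, and has mean at most $1+\pi_j$. Since $m_{j'}$ depends only on the supports of $v_1,\dots,v_{j'}$,

$$\mu_j\le1+\mu_{\kappa(v_j)}+\sum_{j'\le\kappa(v_j)}\pi_{j'}\mu_{j'} .$$

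Take a grid $0=\xi_0<\xi_1<\cdots$ ending at $1-\delta$, with

$$\xi_{i+1}-\xi_i\le G(\xi_i)+c'N^{-\varepsilon}.\tag{8}$$

Define

$$u_i=\max_{j\le\xi_in}\mu_j,\qquad J_i=\sum_{\xi_{i-1}n<j\le\xi_in}\pi_j,\qquad w_i=1+\sum_{i'\le i}J_{i'}u_{i'} .$$

By (7) and (8), $j\le\xi_{i+1}n$ implies $\kappa(v_j)\le\xi_in$. Hence

$$u_{i+1}\le u_i+w_i,\qquad w_{i+1}=w_i+J_{i+1}u_{i+1}.\tag{9}$$

Write $\nu_c=\nu(\xi_c)$. From (5), $G'(\xi_c)=0$ and

$$G''(\xi_c)=\nu_c\bigl[1-(K-2)\xi_c/\rho_c\bigr]\ge\nu_c/2 .$$

So in a fixed neighbourhood of $\xi_c$ we have $G(\xi)\ge\nu_c(\xi-\xi_c)^2/5$ and $\nu(\xi)\le2\nu_c$.

Put $d=10/\nu_c$. Choose an integer $T=\Theta(N^{\varepsilon/2})$ with $d/T^2\le c'N^{-\varepsilon}$, and a large constant integer $\tau_0$. Near $\xi_c$ we use the following steps, each with an index $\tau$.

- For $\tau=\tau_0,\dots,T-1$, go from $\xi_c-d/\tau$ to $\xi_c-d/(\tau+1)$.
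- Take $2T$ steps of length $d/T^2$, each with index $\tau=T$.
- For $\tau=T,\dots,\tau_0+1$, go from $\xi_c+d/\tau$ to $\xi_c+d/(\tau-1)$.

These steps satisfy (8), and a step of index $\tau$ has $J\le50/\tau^2$. Successive indices differ by at most one. By (9), a step of index $\tau$ therefore multiplies the quantity $u/\tau+w$ by at most $(1+1/\tau)(1+50/\tau)$. The sum of $1/\tau$ over all these steps is at most $2\ln T+O(1)$.

On the rest of $[0,1-\delta]$, the function $G$ is bounded away from zero. There a bounded number of steps suffices, and each multiplies $u+w$ by a bounded factor. Consequently $\mu_j=O(T^{102})=O(N^{51\varepsilon})$ for all $j\le(1-\delta)n$. Since $51\varepsilon<1/5$, Markov's inequality proves the lemma. ∎

## V. FREEZING AND THAWING OF VARIABLES IN A SOLUTION CLUSTER

### A. Completing the solution

Condition on a successful construction from Sec. III. Let $V'$ be the set of variables outside $B$, in a fixed order. Split it into an initial segment $W$ and the set $V_0$ of its last $n$ variables. We choose $n$ below.

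The unrevealed clauses form a Poisson process. Whether a clause was queried depends only on its colour and its literals on $B$. Given this information, its other slots are independent uniform literals on $V'$. We sort the unrevealed clauses into five types.

| Type | Description | Free slots | Weight |
|---|---|---|---|
| 1 | All variables are in $V_0$ | All slots, uniform on $V_0$ | $f_K$ |
| 2 | No variable is in $B$, and some variable is in $W$ | All but the slot of the earliest variable, uniform on later variables | $f_{K-1}$ |
| 3 | Only the last slot is in $B$, and it holds some $\neg t_i$ | The other slots, uniform on $V'$ | $f_{K-1}$ |
| 4 | Only one slot is in $B$, and it holds the negation of a lock literal of height 0 | The other slots, uniform on $V'$ | $1$ |
| 5 | All other clauses meeting $B$ | Slots outside $B$, uniform on $V'$ | $f_*$ on the first six |

If the earliest variable of a type-2 clause is repeated, give that clause weight 1. Such formulas are covered by our convention on repetitions. Also give weight 1 to a type-5 clause with fewer than six free slots. The probability that any such clause exists is $O(N^{1-\eta(K-5)/2})=O(N^{-2})$, and we exclude this event.

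No query could have revealed a clause of types 1–4, so these types have their full intensities.

Now plant a uniform assignment on $V'$ with the listed weights. Given this assignment, the unrevealed clauses again form a Poisson process, with intensity multiplied by the weight. Each of them has a true literal outside $U$. Together with Lemma 3, this shows:

$$\text{every solution of }H,\text{ with the fixed values outside }U,\text{ is a solution of }F.\tag{10}$$

Define $\sigma_s$ by extending $s$ to $H$ as in Sec. III and then applying (10). Each new variable of $H$ is a constant or a disjunction of at most two earlier literals, which gives the circuit. The clauses (4) do not obstruct any flip while $t_i$ is true. So Lemma 2(ii) proves **part (a)**.

The type-1 clauses with exactly one true literal form a copy of $\Gamma(n,z_0)$ on $V_0$. Consider also the type-3 clauses with all free slots in $V_0$ and exactly one true literal. They give each vertex a further $\mathrm{Poi}(z_1)$ supports. The two rates are

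$$z_0=\frac{\alpha Kb_K}{2^K}\Bigl(\frac nN\Bigr)^{K-1},\qquad z_1=\frac{\alpha(K-1)b_{K-1}}{2^K}\,\frac{N_t}N\Bigl(\frac nN\Bigr)^{K-2}.$$

Each additional support has $K-2$ tails in $V_0$ and the false literal $\neg t_i$. Give it one independent uniform dummy tail. The two families together then form a copy of $\Gamma(n,z_0+z_1)$.

If (2) fails, take $W=\varnothing$. Then $z_0-z_c$ is bounded below by a positive constant, by (1).

If (2) holds, take the largest $n\le|V'|$ with $z_0+z_1/2\le z_c$. This inequality fails at $n=|V'|$, and one step in $n$ changes its left side by $O(1/N)$. Hence

$$z_0\le z_c-cN^{-\varepsilon},\qquad z_0+z_1\ge z_c+cN^{-\varepsilon}.\tag{11}$$

In both cases $(n/N)^{K-1}\ge1/K$, because $z_c>1$ and $\alpha b_K\le2^K$. Therefore

$$n/N\ge1-\frac{\ln K}{K-1}\ge1-\varepsilon/8.\tag{12}$$

Apply Lemma 4 to $\Gamma(n,z_0+z_1)$ and put $\Pi=Q\setminus Y$. By (5) and (12), $|\Pi|\ge(1-2\ln K/K)N$.

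### B. The locks hold

Call a lock literal $y$ of height 0 *secure* if some type-4 clause consists of $\neg y$ and $K-1$ false literals on $\Pi$. Type-4 clauses are independent of $\Pi$. For different $y$, the numbers of these clauses are independent and Poisson, with mean

$$\frac{\alpha K}{2^K}\Bigl(\frac{|\Pi|}N\Bigr)^{K-1}\ge\frac{\lambda_c-o(1)}{b_K}\ge\lambda_c-1 .$$

By (5), the probability $p_0$ that $y$ is insecure is at most $1/(8K)$ for large $K$.

A lock literal of height $j\ge1$ is *secure* if, in at least $K/2$ of its $K$ activated clauses, all the other literals are secure. The probability $p_j$ that it is insecure satisfies

$$p_j\le2^K(Kp_{j-1})^{K/2}=(4Kp_{j-1})^{K/2}.$$

By induction, $4Kp_j\le2^{-2^j}$. Since $h=\Theta(\ln N)$, w.h.p. all padding literals of $H$ are secure.

We now prove **part (b)** by induction along the $D$-path. Suppose that a member $\sigma'$ agrees with $\sigma_s$ on $\Pi$, has all secure literals false, and restricts to the cluster of $s$. Let $\sigma''$ be the next member.

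If a secure literal of height $j\ge1$ becomes true, then at least $K/2$ of its clauses need a true secure literal of height $j-1$. These lie in disjoint branches of the lock. Making a padding literal true would thus change at least $(K/2)^h>D$ variables. So all padding literals remain false, and $\sigma''$ satisfies $H$. By Lemma 2(i) and (3), $\sigma''$ restricts to the cluster of $s$.

Suppose now that $x$ is true in $\sigma''$. Then every $t_i$ is true, by (4). Let $S$ be the set of variables of $Q$ on which $\sigma''$ differs from $\sigma_s$. Its size is at most $|Y|+D\le N^{1-3\varepsilon}$. Every surviving support of a member of $S$ is satisfied, so it has a tail in $S$. Thus $S$ is flippable, and $S\subseteq Y$.

Hence $\sigma''$ agrees with $\sigma_s$ on $\Pi$. This forces the secure literals of height 0 to be false, and then those of each greater height. The induction is complete.

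### C. Whitening erases everything

Assume (2). The only clauses of $F$ that can support a variable of $U$ are the padded clauses of $H$. By Lemma 2(iii), all the $t_i$ are therefore white in $\sigma_s$.

Only clauses of types 1–3 can support a variable of $V'$. A type-3 support contains a white $t_i$. A type-2 clause has a true literal in a free slot, so it never supports its earliest variable. The variables of $W$ can therefore be whitened in order. After that, only type-1 supports remain to be considered. By (11) and Lemma 5, w.h.p. at most $3\delta N$ variables stay nonwhite, for any fixed $\delta>0$.

Each nonwhite variable has its own supporting clause consisting of nonwhite variables. In the uniform ensemble with $M$ clauses, the probability that some set of $m$ variables, $1\le m\le3\delta N$, contains $m$ clauses is at most

$$\sum_{1\le m\le3\delta N}\binom Nm\binom Mm\Bigl(\frac mN\Bigr)^{Km}\le\sum_{1\le m\le3\delta N}\Bigl[e^2\alpha\Bigl(\frac mN\Bigr)^{K-2}\Bigr]^m=o(1)$$

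for small $\delta$. When there is no such set, every variable is white. This gives **part (c)**.

### D. Releasing the loops

Assume (2), and suppose that $x$ is false somewhere in the cluster of $s$. By (4), Lemma 2(ii) and (10), we can move from $\sigma_s$ to a solution with all $t_i$ false, changing only variables of $U$. From then on keep $B$ fixed. This satisfies all revealed clauses and all clauses of types 3 and 4.

For a peeled $v\in V_0$, take $C(v)$ from Lemma 5, applied to $\Gamma(n,z_0)$. For $v\in W$, put $C(v)=\{v\}$. Let $C^+(v)$ be the closure of $C(v)$ under adding the earliest variable of each type-2 support of a member.

Type-2 supports are independent of the sets $C(v)$. The expected number with a given supported variable and a given earliest variable is at most $c/N$. Each addition moves earlier in the order. So one variable generates on average at most

$$\sum_{r\ge0}\binom Nr(c/N)^r\le e^c$$

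members of the closure. It follows that w.h.p. all but $3\delta N$ variables of $V'$ have $C^+(v)$ defined and of size at most $N^{1/4}$.

Flip the variables of such a set one at a time. Start with those of $W$, in order, and continue with those of $V_0$, in peeling order. No support of type 1 or 2 is violated. Before its supported variable changes, its chosen earlier literal has become true, and that literal stays true.

Every other clause of type 1, 2 or 5 has at least two true literals on $V'$. Call these clauses *slack*. A slack clause can be violated only if two of its variables lie in $C^+(v)$.

Slack clauses played no part in defining $C^+(v)$. Given their number and all the other data, they are independent, with bounded density relative to a uniform clause. When their number is $O(N)$, the probability of a violation is therefore

$$O\bigl(N\cdot|C^+(v)|^2/N^2\bigr)=O(N^{-1/2}).$$

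So w.h.p. at most $4\delta N$ variables of $F$ are frozen. The exceptional set does not depend on $s$. Since $\delta$ is arbitrary, this gives **part (d)**.

### E. Return to the uniform ensemble

We first condition on the total number of clauses being $M$. This event has probability $\Theta(N^{-1/2})$, so errors of order $N^{-2}$ remain negligible.

For the other errors we use the following observation. Suppose that, given some data, the total number of clauses is a known number plus a Poisson variable of mean $\Theta(N)$. That variable has point probabilities $O(N^{-1/2})$. So the conditioning multiplies the probability of any event determined by the data by at most a constant.

This applies to the events of Sec. III, using the number of unrevealed clauses. It applies to the events about supports, locks and the sets $C^+(v)$, using the number of slack clauses. The last estimate of Sec. V D was already conditional on that number.

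Finally, condition on the exploration and on the types and non-free slots of all unrevealed clauses. These data have the same law with and without planting. W.h.p. only $o(N)$ clauses have types 3–5. Type 2 occurs only under (2), and (12) bounds the sizes of the sets $V_a$. Lemma 1 therefore shows that the planted and uniform laws of $F$ are at total variation distance $o(1)$.

In particular, the estimate on small sets in Sec. V C holds under both laws. The conclusion of the Theorem is a property of $F$ alone, so it holds w.h.p. in the uniform ensemble. ∎

## VI. LONG PATHS AND THE DIFFICULTY OF FINDING FROZEN VARIABLES

*Proof of Corollary 1.* Take $\varphi=(x\vee y)\wedge(x\vee\neg y)$. The variable $x$ is true in every solution. By (b), it can never become false along a $D$-path from $\sigma_s$, and so no variable of $\Pi$ changes. By (c), $\sigma_s$ is completely white. ∎

More generally, suppose $x$ is true in every solution of $\varphi$. This can always be arranged by adding these two clauses on new variables. Then (a) and (b) show that restriction maps the cluster of $\sigma_s$ exactly onto the cluster of $s$.

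*Proof of Corollary 2.* We use a linear-length version of the counter of Ref. [8]. For $1\le j\le k$, take variables $u_j,v_j,w_j$ and the clauses

$$v_j\Rightarrow u_j,\qquad w_j\Rightarrow\neg u_j,\qquad w_j\Rightarrow w_{j-1},$$

$$(u_j\wedge\neg v_j)\Rightarrow v_{j-1},\qquad (u_j\wedge\neg v_j)\Rightarrow w_{j-2},$$

omitting those with an index below 1. Let the digit $d_j\in\{0,1,2\}$ count the true variables among $u_j,v_j$. A string of digits occurs in a solution exactly when each digit 1 in a position $j\ge2$ has the prefix $(0,\dots,0,2)$.

Join two such strings if they differ by one in a single digit. The resulting graph is a path from $(0,\dots,0)$ to $(0,\dots,0,2)$. It runs through the path for $k-1$ digits, raises $d_k$ twice, and then runs through that path backwards. Its length is $2^{k+1}-2$, and $d_k$ first equals 2 after $2^k$ steps.

This path can be followed by single flips. To pass through $d_j=1$, keep exactly $w_1,\dots,w_{j-2}$ true. Between such passages no digit equals 1. There the $w$'s can be switched off from the top and switched on again from the bottom.

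Apply the Theorem with $\varepsilon/2$ in place of $\varepsilon$ and with $k=\lceil N^{1-\varepsilon}\rceil$. Let $x$ stand for $\neg v_k$, and let $s$ make all $u_j,v_j,w_j$ false. By (a), $x$ can be made false in the cluster of $\sigma_s$. By (b), this takes at least $2^k$ flips, and $\Pi$ does not change before then. Parts (c) and (d) give the remaining assertions. ∎

*Proof of Corollary 3.* It is PSPACE-complete to decide whether two given solutions of a 3-CNF formula lie in one cluster [8]. We encode all instances on variables $u_1,\dots,u_k$ in a single formula $\varphi_k$.

A *stored bit* is a variable $p$ together with a partner $p'$ and the clauses $(p\vee\neg p')\wedge(\neg p\vee p')$. It can have either value, but single flips cannot change it. For each possible clause $E$ with at most three literals on the $u_i$, add a stored bit $p_E$ and the clause $\neg p_E\vee E$. For each literal $y$ on the $u_i$, add a stored bit $q_y$ and the clause $\neg q_y\vee x\vee y$. The length of $\varphi_k$ is $O(k^3)$.

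Given an instance, define $s$ as follows. The bits $p_E$ list its clauses, and the $u_i$ hold its first solution. The bits $q_y$ list the true literals of its second solution, and $x$ is true. Then $x$ can become false exactly when the two solutions are connected.

Put $N=k^4$. For large $k$, some formula $F\in\mathcal F_N$ satisfies the Theorem for $\varphi_k$. Use this formula, the identification of $x$, and the circuit $s\mapsto\sigma_s$ as advice. By (a) and (b), $x$ is frozen in the cluster of $\sigma_s$ exactly when the instance is negative. In the range (2), $\sigma_s$ is completely white. It has at least $(1-2\ln K/K)N$ frozen variables for negative instances and $o(N)$ for positive ones. Either of the supposed algorithms would therefore give $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. ∎

## VII. CONCLUSION

For large $K$ and densities in the range (2), the freezing mechanism proposed by Li, Ma and Zhou is present in almost every random formula, and it can freeze nearly all variables of a completely white solution. Their algorithmic problem has a negative answer even on random formulas, assuming $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Exploring the cluster by flips does not resolve it either, since a nearly unfrozen cluster can appear nearly frozen for $2^{N^{1-\varepsilon}}$ steps.

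Three questions remain. Our planting argument needs large $K$ and does not cover $K=3$. We prove stability under moves of size $N^{\varepsilon/40}$, and we do not know whether a white solution can stay frozen under all moves of size $o(N)$. Finally, the proof gives no efficient way to find these solutions in a given formula. Whether survey propagation or walksat reaches solutions of this kind is still open.

## References

[1] G. Parisi, *On local equilibrium equations for clustering states*, arXiv:cs/0212047.

[2] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, arXiv:1602.01700.

[3] K. Li, H. Ma and H. Zhou, *From one solution of a 3-satisfiability formula to a solution cluster: Frozen variables and entropy*, Phys. Rev. E **79**, 031102 (2009).

[4] H. Zhou, *Long-range frustration in a spin-glass model of the vertex-cover problem*, Phys. Rev. Lett. **94**, 217203 (2005).

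[5] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, arXiv:cs/0611052.

[6] M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.

[7] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random k-SAT*, arXiv:2611.05981.

[8] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, *The connectivity of Boolean satisfiability: Computational and structural dichotomies*, arXiv:cs/0609072.

[9] D. Achlioptas and Y. Peres, *The threshold for random k-SAT is $2^k\log2-O(k)$*, J. Amer. Math. Soc. **17**, 947 (2004).

[10] W. Barthel, A. K. Hartmann, M. Leone, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, *Hiding solutions in random satisfiability problems: A statistical mechanics approach*, Phys. Rev. Lett. **88**, 188701 (2002).

[11] V. Feldman, W. Perkins and S. Vempala, *On the complexity of random satisfiability problems with planted solutions*, SIAM J. Comput. **47**, 1294 (2018).

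[12] K. Frankston, J. Kahn, B. Narayanan and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math. **194**, 475 (2021); numbering as in arXiv:1910.13433.

[13] S. Janson, T. Łuczak, T. Turova and T. Vallier, *Bootstrap percolation on the random graph $G_{n,p}$*, Ann. Appl. Probab. **22**, 1989 (2012).

[14] G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, J. Stat. Phys. **130**, 251 (2008).
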